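\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\K}{\mathcal K}
\newcommand{\Hc}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\regret}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Limits of Boosting without Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study boosting for online convex optimization, in the model of Hazan and Singh, when the losses have no Lipschitz constant. This is the situation for cross-entropy, for portfolio selection, and for general bounded convex losses.

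For Lipschitz losses, $N$ weak learners with edge $\gamma$ and regret $R$ yield regret $O(T/(\gamma\sqrt N)+R/\gamma)$. We show that this guarantee extends neither to bounded convex losses nor to exp-concave losses. For both families, the optimal regret in dimension $d$ is
\[
\Theta\Big(\tfrac{T}{\gamma}\sqrt{d\log(\gamma^2N)/N}+\sqrt{dTR/\gamma}\Big),
\]
and we also determine it for weak learners with any concave anytime regret bound. The lower bound holds on the simplex. A new affine-invariant booster matches it on every convex body.

We obtain tight bounds in the statistical setting as well. There, a booster that only relabels examples has an error floor equal to the square root of the floor reachable by reweighting them.
\end{abstract}

\section{Introduction}
In contextual online convex optimization, a learner observes a context, chooses a point of a convex set, and pays a convex loss. It competes with a class of policies that may be far too large to enumerate. Hazan and Singh \cite{HS} showed that a weak learner, which on linear losses secures a $\gamma$ fraction of the best policy's advantage over random guessing, suffices for this task. From $N$ copies of a weak learner with regret $R$, their algorithm obtains regret
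\begin{equation}\label{eq:HS}
O\left(GD\Big(\frac{T}{\gamma\sqrt N}+\frac R\gamma\Big)\right)
\end{equation}
against the convex hull of the class. Here $G$ is the Lipschitz constant of the losses and $D$ is the diameter of the decision set.

The assumption and the conclusion measure losses in different ways. The weak learner is defined through the \emph{range} of a loss, while \eqref{eq:HS} depends on its \emph{slope}. The slope enters through the extension operator of \cite{HS}, which continues a loss beyond the decision set. A bounded convex function need not have any finite convex extension, and neither does cross-entropy, the usual loss for gradient-boosted classifiers.

In this paper we ask how much of \eqref{eq:HS} can be kept without a bound on the slope. We prove that both terms must grow, and we find the new value of each up to a universal constant.

\subsection{Setting and contributions}
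Let $\K\subset\reals^d$ be a convex body with centroid $0$, and let $\Hc$ be a class of maps from a context set $\Cc$ to $\K$. A loss $f$ is \emph{unit} if $\sup_\K f-\inf_\K f\le1$. It is \emph{exp-concave} if $e^{-f}$ is concave on $\K$ and not identically zero. Let $\rho:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\rho(1)\ge\gamma$.

\begin{definition}\label{def:weak}
A \textbf{$(\gamma,\rho)$-weak learner} $\W$ for $\Hc$ maps a random seed, a list of past examples and a context to a point of $\K$. For every fixed sequence of $k\le T$ examples $(f_t,c_t)$ with unit linear losses, it satisfies
\[
\E\sum_{t=1}^k f_t(\W(c_t))\le\gamma\inf_{h\in\Hc}\sum_{t=1}^k f_t(h(c_t))+\rho(k).
\]
\end{definition}

The fixed-horizon guarantee of \cite{HS} is the case $\rho\equiv R$, since shorter sequences can be padded with zero losses. A typical anytime guarantee is $\rho(k)=\sqrt{Lk}$.

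A \emph{booster} knows $\K,\gamma,\rho,T$ and accesses $\Hc$ only through $N$ independent copies of $\W$. In round $t$ it sees $c_t$ and the predictions of the copies on $c_t$, plays $x_t\in\K$, and then sees $f_t$. It may then give each copy one example, consisting of $c_t$ and a unit linear loss of its choice. The sequence $(f_t,c_t)$ is fixed in advance, and
\[
\regret=\E\sum_{t=1}^Tf_t(x_t)-\inf_{h\in\CH(\Hc)}\sum_{t=1}^Tf_t(h(c_t)).
\]
Throughout, we write
\[
n=\gamma^2N,\qquad \Delta=\sqrt{\frac{d\log(2+n)}{n}},\qquad
m_\star=\text{the positive solution of }\ m^2=\frac{dT\rho(m)}{\gamma}.
\]
Since $\rho(m)/m$ is nonincreasing, $m_\star$ exists and is unique, and $m_\star\ge1$.

\begin{theorem}[Main]\label{thm:main}
Let $d\ge2$, $\gamma\le\frac12$ and $T\Delta+m_\star\le T/100$. In the worst case over convex bodies in $\reals^d$, classes, weak learners and unit convex losses, the best booster has
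\[
\boxed{\ \regret=\Theta\left(\frac T\gamma\sqrt{\frac{d\log(2+\gamma^2N)}{N}}+m_\star\right).\ }
\]
The same holds for exp-concave losses. All implied constants are universal.
\end{theorem}

For comparison, one can apply \eqref{eq:HS} to unit convex losses by putting $\K$ in John position and shrinking it by a factor $1-\eps$. This costs $\eps T$ and gives $GD=O(d/\eps)$, for a total of $O(T\sqrt{d/\gamma}\,N^{-1/4}+\sqrt{dT\rho(T)/\gamma})$. Our results have the following consequences.
\begin{enumerate}
\item For $\rho\equiv R$ we have $m_\star=\sqrt{dTR/\gamma}$. Hence $GD$ in \eqref{eq:HS} cannot be replaced by the range of the losses times any function of $d$. For $\rho(k)=\sqrt{Lk}$ we have $m_\star=L^{1/3}(dT/\gamma)^{2/3}$.
\item Average regret $\eps$ over a long horizon takes $N=\Theta(d\log(d/\eps)/(\gamma\eps)^2)$ weak learners. The dimension and the logarithm are both necessary. The shrinking reduction uses order $d^2/(\gamma^2\eps^4)$ learners.
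\item Cross-entropy with $d+1$ labels is already the hardest case, up to the factor $\sqrt{\log(2+n)}$ in the first term.
\item In the statistical setting, with a weak optimizer of additive error $\eps_0$, the optimal excess risk is $\Theta(\Delta+d\eps_0/\gamma)$. For boosters that preserve the distribution of contexts, as the one in \cite{HS} does, it is $\Theta(\Delta+\sqrt{d\eps_0/\gamma})$.
\end{enumerate}

\subsection{Related Work}
Online gradient boosting was introduced in \cite{BHKL}, which proves that regret $\Theta(T/N)$ is optimal for smooth losses when $\gamma=1$. As in that paper and in \cite{BKL}, our lower bound on $N$ uses weak learners that return noisy copies of a target. Withholding examples at random also appears in \cite{BKL}. The idea of running an online optimizer across the $N$ learners within a round is from \cite{BCHM}.

For Lipschitz losses, a single \emph{deterministic} weak learner suffices; see \cite{BHKL} and \cite[Theorem 12.2]{Hazan}. Noarov and Roth \cite{NR} also use a single learner, for the square loss. In our setting determinism likewise removes the first term of Theorem~\ref{thm:main}, but the second remains. Qian and Ge \cite{QG} boost under KL divergence in the batch setting, from a different assumption: the weak hypothesis is close to the target on enough of the sample. Agnostic boosting by relabeling goes back to \cite{KK,Feldman}.

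The exponent $2/3$ is known for binary log loss. Bilodeau, Foster and Roy \cite{BFR} prove non-constructively that a class of sequential Rademacher complexity $\mathfrak R$ admits regret $\tilde O(\mathfrak R^{2/3}T^{1/3})$, and that their underlying entropy bound is tight. We attain the corresponding rate by a black-box reduction on every convex body, with optimal dependence on $d$, $\gamma$ and $N$.

Our extension step is a relative of the distance penalties in \cite{CO,HS}. Shrinking the domain to extend a bounded convex function is standard in bandit optimization \cite{FHLM}. Our update is composite mirror descent \cite{DSST} with a second-order correction as in \cite{SL}. Its new ingredient is an entropy regularizer supported on the predictions seen so far. This gives a dimension dependence like that of $\ell_1$ row sampling \cite{CP}, although our points are not independent.

\section{Extension without a Lipschitz constant}

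\subsection{Preliminaries}
We treat both families of losses through one property. Call $f:\K\to(-\infty,\infty]$ \emph{admissible} if, at every interior point $x$, it is finite and there is an affine function $g$ with
\begin{equation}\label{eq:adm}
g\ge0\text{ on }\K,\qquad g(x)=1,\qquad f(x)-f(u)\le g(u)-1\quad\text{for all }u\in\K .
\end{equation}
For a unit convex loss, take $g(u)=1-\nabla f(x)\cdot(u-x)$ with any subgradient. This is nonnegative because $\nabla f(x)\cdot(u-x)\le f(u)-f(x)\le1$. For an exp-concave loss, $F=e^{-f}$ is positive on the interior, and we take $g$ to be a tangent of $F/F(x)$ at $x$. Then $g\ge F/F(x)\ge0$, and $f(x)-f(u)=\log(F(u)/F(x))\le g(u)-1$.

We use two classical facts. The Minkowski--Radon theorem states that $-\K\subseteq d\K$ when the centroid is $0$. Writing $\hat u=(1,u)\in\reals^{d+1}$, the Kiefer--Wolfowitz theorem \cite{KW} gives a finitely supported probability measure $\nu$ on $\K$ with
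\begin{equation}\label{eq:KW}
\hat u^\top\Big(\int\hat v\hat v^\top d\nu(v)\Big)^{-1}\hat u\le d+1\qquad\text{for all }u\in\K .
\end{equation}
Let $z$ be the mean of $\frac12(\nu+\delta_0)$, which is an interior point. If $\ell$ is affine and nonnegative on $\K$, then $\ell(-u/d)\ge0$ for all $u\in\K$. Therefore
\begin{equation}\label{eq:anchor}
\ell(0)\le2\ell(z),\qquad \max_\K\ell\le(d+1)\ell(0)\le4d\,\ell(z).
\end{equation}

\subsection{The affine extension}
As in \cite{HS}, we scale the weak predictions by $1/\gamma$ and must then return to $\K$. We do so with an affine-invariant substitute for the Euclidean projection.

\begin{lemma}\label{lem:proj}
For every $y\in\reals^d$ there are $\tau\ge0$, points $p,p'\in\K$ and an affine function $q$, with $0\le q\le1$ on $\K$, such that $y=(1+\tau)p-\tau p'$ and $q(y)=-\tau$.
\end{lemma}
\begin{proof}
The affine functions with values in $[0,1]$ on $\K$ form a compact set containing $0$. Let $q$ minimize $q(y)$ over this set, and put $\tau=-q(y)$. If $y\notin(1+\tau)\K-\tau\K$, separate $y$ strictly from that set by an affine function $q'$, normalized so that $\min_\K q'=0$ and $\max_\K q'=1$. Then $q'(y)<-\tau$, a contradiction.
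\end{proof}

Fix $\eps\in(0,\frac12]$ and a choice $p=p(y)$ for each $y$. Define
\begin{gather*}
\Pi_\eps(y)=(1-\eps)p(y)+\eps z,\qquad B=8d/\eps,\\
\Lc=\{\ell\text{ affine}:1\le\ell\le B\text{ on }\K\},\qquad \psi_f(\ell)=\inf_{u\in\K}\{f(u)+\ell(u)\}.
\end{gather*}
For admissible $f$, the function $\psi_f$ is finite, concave, and $1$-Lipschitz in the supremum norm on $\K$. Each map $y\mapsto\psi_f(\ell)-\ell(y)$ is an affine minorant of $f$ defined on all of $\reals^d$. These minorants replace the extension operator. The next lemma shows that one of them nearly dominates the loss at $\Pi_\eps(y)$, with a margin $\eps S$ that grows with the size of $\ell$.

\begin{lemma}\label{lem:ext}
For every admissible $f$ and every $y\in\reals^d$, there are $\ell\in\Lc$ and $S\ge\max\{\ell(y),\ell(z)\}$ such that
\[
\psi_f(\ell)-\ell(y)\ge f(\Pi_\eps(y))+\eps S-5\eps .
\]
\end{lemma}
\begin{proof}
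The point $x=\Pi_\eps(y)$ is interior. Take $g$ from \eqref{eq:adm} and $\tau,p,p',q$ from Lemma~\ref{lem:proj}. Put $A=g(p)$ and $Z=g(z)$. Since $(1-\eps)A+\eps Z=1$, we have $A\le2$ and $Z\le1/\eps$. Set
\[
\ell=1+g+Aq,\qquad S=1+A+Z.
\]
By \eqref{eq:anchor}, $1\le\ell\le3+4d/\eps\le B$ on $\K$, so $\ell\in\Lc$. Also $\ell(z)\le S$, and
\[
\ell(y)=1+(1+\tau)A-\tau g(p')-\tau A\le1+A\le S .
\]
By \eqref{eq:adm} and $q\ge0$, we have $\psi_f(\ell)\ge f(x)+2$. Hence
\[
\psi_f(\ell)-\ell(y)-f(x)\ge1-A=\eps(Z-A)=\eps S-\eps(1+2A)\ge\eps S-5\eps.\qedhere
\]
\end{proof}

\section{Algorithm and Main Theorems}
The function $\ell$ of Lemma~\ref{lem:ext} depends on all the weak predictions. The loss given to a randomized learner, however, must not depend on its own prediction. We therefore compete with $\ell$ by an online algorithm that reads the predictions $w_1,\dots,w_N\in\K$ one at a time.

Put $U=4d/N$ and $\lambda=2\sqrt{U/\log B}$. Define measures on $\K$, their moment matrices, and functions on $\K$ by
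\[
\pi_i=\frac N2(\nu+\delta_0)+\sum_{j\le i}\delta_{w_j},\qquad
V_i=\int\hat u\hat u^\top d\pi_i(u),\qquad
\xi_i(u)=\Big(1+\frac1\lambda\Big)\hat u^\top V_i^{-1}\hat w_i .
\]
Let $\kl(a,b)=a\log(a/b)-a+b$, and let $D_i(\ell,\ell')=\int\kl(\ell(u),\ell'(u))\,d\pi_i(u)$. This is the Bregman divergence of the entropy $\int\ell\log\ell\,d\pi_i$. Given a loss $f$, define the convex function
\[
\chi(\ell)=\gamma\Big(\frac\eps2\ell(z)-\psi_f(\ell)\Big)-(1-\gamma)\ell(0).
\]
Starting from $\ell_1\equiv1$, let $\ell_{i+1}$ minimize over $\Lc$ the function
\begin{equation}\label{eq:update}
\Phi_i(\ell)=\chi(\ell)+\lambda\int(\xi_i+\xi_i^2)\,\ell\,d\pi_i+\lambda D_i(\ell,\ell_i).
\end{equation}
The feedback for learner $i$ consists of a unit linear loss and a probability:
\begin{equation}\label{eq:feedback}
f^i(u)=\frac{\ell_i(0)-\ell_i(u)}{\max_\K\ell_i},\qquad r^i=\frac{\max_\K\ell_i}{B}\in\Big[\frac1B,1\Big].
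\end{equation}
Both depend only on $f$ and $w_1,\dots,w_{i-1}$. The design $\nu$ is chosen once for $\K$; on the simplex it is uniform over the vertices. Each update is then a convex program in $d+1$ variables, which does not involve $\Hc$.

\begin{algorithm}[h]
\caption{Affine-invariant boosting}\label{alg}
\begin{algorithmic}[1]
\STATE Input: weak learners $\W^1,\dots,\W^N$, edge $\gamma$, accuracy $\eps$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe $c_t$ and collect $w_i=\W^i(c_t)$ for $i=1,\dots,N$.
\STATE Play $x_t=\Pi_\eps\big(\frac1{\gamma N}\sum_iw_i\big)$ and observe $f_t$.
\FOR{$i=1$ {\bfseries to} $N$}
\STATE Compute $f_t^i$ and $r_t^i$ from $f_t,w_1,\dots,w_{i-1}$ by \eqref{eq:update} and \eqref{eq:feedback}.
\STATE With probability $r_t^i$, give the example $(f_t^i,c_t)$ to $\W^i$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:main} follows from the next two statements.

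\begin{theorem}[Upper bound]\label{thm:upper}
Let $\K$ be any convex body, let $\gamma\in(0,1]$, and let $48\Delta\le\eps\le\frac12$. On admissible losses, Algorithm~\ref{alg} satisfies
\[
\regret\le6\eps T+\max_{0\le k\le T}\Big\{\frac{8d}{\gamma\eps}\rho(k)-k\Big\}.
\]
In particular, if $\eps=48\Delta+8m_\star/T\le\frac12$, then $\regret\le288\,T\Delta+49\,m_\star$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\K$ be a simplex of dimension $d\ge2$, and let $\gamma\le\frac12$. For every booster there are a class with one hypothesis, a $(\gamma,\rho)$-weak learner for it, and a sequence of losses that are both unit convex and exp-concave, such that
\[
\regret=\Omega\big(\min\{T,\ T\Delta+m_\star\}\big).
\]
The same holds for cross-entropy losses, with $\sqrt{d/n}$ in place of $\Delta$.
\end{theorem}

\section{Analysis}
Write $\bar w=\frac1N\sum_iw_i$. The key step is a regret bound for \eqref{eq:update} that scales with the values of the comparator at two points. By \eqref{eq:anchor}, its range can be larger by a factor of order $d$.

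\begin{lemma}\label{lem:md}
Suppose that $N\ge16d\log B$. For all $w_1,\dots,w_N\in\K$ and all $\ell\in\Lc$,
\[
\frac1N\sum_{i=1}^N\big(\chi(\ell_i)+\ell_i(w_i)\big)\le\chi(\ell)+\ell(\bar w)+8\sqrt{\frac{d\log B}{N}}\,\big(\ell(z)+\ell(\bar w)\big)+\frac BN .
\]
\end{lemma}
\begin{proof}
The assumption says that $\sqrt{U\log B}\le\frac12$, and it implies $\lambda\le1$. We first record three properties of the functions $\xi_i$. For every affine $\ell'$ and every $u\in\K$,
\begin{equation}\label{eq:kernel}
\lambda\int\xi_i\ell'\,d\pi_i=(1+\lambda)\ell'(w_i),\qquad
|\xi_i(u)|\le\frac{2U}\lambda\le\frac12,\qquad
\sum_{i=1}^N\xi_i(u)^2\le\frac{4U}{\lambda^2}.
\end{equation}
The first follows from the definition of $V_i$, since $\ell'(u)$ is linear in $\hat u$. By \eqref{eq:KW}, we have $\hat u^\top V_i^{-1}\hat u\le\hat u^\top V_0^{-1}\hat u\le U$ on $\K$, so Cauchy--Schwarz gives the second. For the third, the Sherman--Morrison formula gives
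\[
V_{i-1}^{-1}-V_i^{-1}=(1+\hat w_i^\top V_{i-1}^{-1}\hat w_i)\,V_i^{-1}\hat w_i\hat w_i^\top V_i^{-1}\succeq V_i^{-1}\hat w_i\hat w_i^\top V_i^{-1}.
\]
Summing over $i$ shows that $\sum_i(\hat u^\top V_i^{-1}\hat w_i)^2\le\hat u^\top V_0^{-1}\hat u\le U$.

For $a,b>0$ and $|\xi|\le\frac12$, minimizing over $a$ and using $\log(1-\xi)\ge-\xi-\xi^2$ gives
\[
(\xi+\xi^2)a+\kl(a,b)\ge b\big(1-e^{-\xi-\xi^2}\big)\ge\xi b .
\]
Integrate this against $\pi_i$ with $\xi=\xi_i(u)$, $a=\ell_{i+1}(u)$ and $b=\ell_i(u)$. By \eqref{eq:kernel},
\[
\Phi_i(\ell_{i+1})\ge\chi(\ell_{i+1})+(1+\lambda)\ell_i(w_i).
\]
Next, $\Phi_i$ is a convex function plus $\lambda D_i(\cdot,\ell_i)$. Optimality of $\ell_{i+1}$ therefore gives the three-point inequality of mirror descent,
\[
\Phi_i(\ell)\ge\Phi_i(\ell_{i+1})+\lambda D_i(\ell,\ell_{i+1}).
\]
Finally, $\pi_i=\pi_{i-1}+\delta_{w_i}$ and $\ell/\ell_i\le B$ on $\K$, so
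\[
D_i(\ell,\ell_i)\le D_{i-1}(\ell,\ell_i)+\ell(w_i)\log B-\ell(w_i)+\ell_i(w_i).
\]
Combining the last three displays with the first identity in \eqref{eq:kernel}, we get
\begin{align*}
\chi(\ell_{i+1})+\ell_i(w_i)\le{}&\chi(\ell)+\ell(w_i)+\lambda\ell(w_i)\log B+\lambda\int\xi_i^2\ell\,d\pi_i\\
&+\lambda D_{i-1}(\ell,\ell_i)-\lambda D_i(\ell,\ell_{i+1}).
\end{align*}
Sum over $i$. The divergences telescope, and $D_0(\ell,1)\le N\ell(z)\log B$. Since $\pi_i\le\pi_N$ and $\ell\ge0$,
\[
\lambda\sum_i\int\xi_i^2\ell\,d\pi_i\le\frac{4U}\lambda\int\ell\,d\pi_N=\frac{4UN}{\lambda}\big(\ell(z)+\ell(\bar w)\big).
\]
The total coefficient of $N(\ell(z)+\ell(\bar w))$ is thus $\lambda\log B+4U/\lambda=8\sqrt{d\log B/N}$. Shifting the index of $\chi$ on the left costs $\chi(\ell_1)-\chi(\ell_{N+1})$. This is at most $B$, because $1=\ell_1\le\ell_{N+1}\le B$ on $\K$.
\end{proof}

Together with Lemma~\ref{lem:ext}, this gives a deterministic inequality for a single round.

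\begin{lemma}\label{lem:round}
Let $48\Delta\le\eps\le\frac12$. For every admissible $f$ and all $u,w_1,\dots,w_N\in\K$,
\[
f\big(\Pi_\eps(\bar w/\gamma)\big)-f(u)\le6\eps+\frac1N\sum_{i=1}^Nr^i\Big[\frac B\gamma\big(f^i(w_i)-\gamma f^i(u)\big)-1\Big].
\]
\end{lemma}
\begin{proof}
We have $B/n=8\Delta^2/(\eps\log(2+n))\le\eps$. Hence $B/(\gamma N)\le\eps$ and $B\le n$. The latter gives $\sqrt{d\log B/N}\le\gamma\Delta\le\gamma\eps/48$, so Lemma~\ref{lem:md} applies. For every affine $\ell$,
\[
\frac1\gamma\big(\chi(\ell)+\ell(w)\big)=\ell(w/\gamma)-\psi_f(\ell)+\frac\eps2\ell(z).
\]
Take $\ell$ and $S$ from Lemma~\ref{lem:ext} with $y=\bar w/\gamma$. By \eqref{eq:anchor}, $\ell(\bar w)=\gamma\ell(y)+(1-\gamma)\ell(0)\le2S$. Dividing the bound of Lemma~\ref{lem:md} by $\gamma$ gives
\begin{align*}
\frac1N\sum_i\Big(\ell_i(w_i/\gamma)-\psi_f(\ell_i)+\frac\eps2\ell_i(z)\Big)
&\le\ell(y)-\psi_f(\ell)+\frac\eps2S+\frac\eps6\cdot3S+\eps\\
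&\le6\eps-f(\Pi_\eps(y)).
\end{align*}
On the left, $\psi_f(\ell_i)\le f(u)+\ell_i(u)$, and $\frac\eps2\ell_i(z)\ge r^i$ by \eqref{eq:anchor}. The claim follows, since \eqref{eq:feedback} gives
\[
\ell_i(u)-\ell_i(w_i/\gamma)=\frac{Br^i}\gamma\big(f^i(w_i)-\gamma f^i(u)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $h\in\CH(\Hc)$, and let $I_i$ be the set of rounds in which $\W^i$ receives an example. Sum Lemma~\ref{lem:round} over $t$ with $u=h(c_t)$. In expectation we may replace $r_t^i$ by the indicator of $t\in I_i$, so
\[
\E\sum_t\big(f_t(x_t)-f_t(h(c_t))\big)\le6\eps T+\frac1N\sum_i\E\Big[\frac B\gamma\sum_{t\in I_i}\big(f_t^i(\W^i(c_t))-\gamma f_t^i(h(c_t))\big)-|I_i|\Big].
\]
Condition on the booster's random numbers and on the seeds of $\W^1,\dots,\W^{i-1}$. This fixes $I_i$ and all examples given to $\W^i$. A sum of linear losses has the same infimum over $\Hc$ and $\CH(\Hc)$. By Definition~\ref{def:weak}, the inner sum therefore has conditional expectation at most $\rho(|I_i|)$. This proves the first claim.

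If $\eps\ge8m_\star/T$, then $B/\gamma\le dT/(\gamma m_\star)=m_\star/\rho(m_\star)$. Monotonicity and concavity give $\rho(k)\le\rho(m_\star)\max\{1,k/m_\star\}$. Hence $\frac B\gamma\rho(k)-k\le m_\star$ for all $k$, which proves the second claim.
\end{proof}

If $\W$ is deterministic, its guarantee holds on every realized sequence. One can then take $N=1$ and let $\ell_1$ be the function from Lemma~\ref{lem:ext}. The inequality of Lemma~\ref{lem:round} then holds for any $\eps\le\frac12$, which gives regret $O(m_\star)$ whenever $m_\star\le T/16$. This is optimal, since the $\Omega(m_\star)$ bound below uses a deterministic learner.

\section{Lower Bounds on the Simplex}
We use barycentric coordinates $x=(x_0,\dots,x_d)$, with vertices $e_0,\dots,e_d$. In these coordinates, scaling by $\gamma$ about the centroid is the map $x\mapsto x^\gamma$, where
\[
x^\gamma_j=\gamma x_j+\frac{1-\gamma}{d+1}.
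\]
A \emph{noisy copy} of $v$ is a random vertex with law $v^\gamma$. Assume $d\ge2$ and $\gamma\le\frac12$. We first construct two hard problems for a single round. In the first, the player must cover a hidden set of coordinates, and a single omission is costly.

\begin{lemma}\label{lem:pairs}
There is a finitely supported distribution over pairs $(v,f)$, where $v\in\K$ and $f:\K\to[0,1]$ is exp-concave, such that every point $x$ computed from $N$ independent noisy copies of $v$ satisfies
\[
\E[f(x)-f(v)]=\Omega(\min\{1,\Delta\}).
\]
\end{lemma}
\begin{proof}
Put $k=\lfloor d/2\rfloor$, $\delta=10^{-3}\min\{1,\Delta\}$, $a=\delta/k$ and $\Lambda=\log(1/a)$. Split the coordinates $1,\dots,2k$ into pairs. Let $J$ contain one coordinate from each pair, chosen uniformly and independently. Define
\[
v=(1-\delta)e_0+a\sum_{j\in J}e_j,\qquad s(x)=\max_{j\in J}\Big(1-\frac{x_j}a\Big)_+,\qquad \phi(x)=s(x)+1-x_0 .
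\]
The function $\phi$ is convex with values in $[0,2]$. Hence $f=-\log(1-\phi/4)$ is exp-concave, and so convex, with values in $[0,1]$. Since $\phi(v)=\delta$ and $1-x_0\ge(1-s(x))\delta$,
\begin{equation}\label{eq:gap}
4\big(f(x)-f(v)\big)\ge\phi(x)-\delta\ge(1-\delta)s(x)\ge0 .
\end{equation}

\emph{The posterior.} Let $N_j$ count the copies equal to $e_j$, and let $\beta=\gamma a(d+1)/(1-\gamma)$. The likelihood of $J$ is proportional to $\prod_{j\in J}(1+\beta)^{N_j}$. Given the copies, the choices in different pairs are therefore independent, and the pair $\{j,j'\}$ has log-odds $(N_j-N_{j'})\log(1+\beta)$.

Given $J$, the difference $N_j-N_{j'}$ has mean $\pm N\gamma a$. Its variance is at most $N(v_j^\gamma+v_{j'}^\gamma)\le2N/(d+1)$. Since $\beta\le2\gamma a(d+1)$, the expected absolute log-odds is at most $2\kappa+2\sqrt{2\kappa}$, where
\[
\kappa=na^2(d+1)\le\frac{12n\delta^2}{d}\le12\cdot10^{-6}\log(2+n).
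\]
Here we used $d+1\le4k$ and $d\le3k$. On the other hand,
\[
\frac1a\ge300\max\Big\{1,\sqrt{\frac{n}{\log(2+n)}}\Big\}\ge(2+n)^{1/4}.
\]
Thus $\Lambda\ge1$ and $\kappa\le10^{-4}\Lambda$, and the expected absolute log-odds is at most $\Lambda/16$. Call a pair \emph{open} if its absolute log-odds is at most $\Lambda$. By Markov's inequality, each pair fails to be open with probability at most $1/16$. By Markov's inequality again, with probability at least $\frac12$ at most $k/8$ pairs fail to be open.

\emph{The cost.} Condition on such copies and on any independent randomness used by the player, so that $x$ is fixed. Call a pair \emph{low} if one of its coordinates has $x_j<3a/4$.

If at most $k/4$ pairs are low, then $1-x_0\ge\frac{3k}4\cdot\frac{3a}2=\frac98\delta$, so $\phi(x)-\delta\ge\delta/8$.

Otherwise at least $k/8$ pairs are both low and open. In each of them, independently, $J$ picks a coordinate with $x_j<3a/4$ with probability at least $1/(1+e^\Lambda)\ge a/2$. Hence $s(x)\ge\frac14$ with probability at least $1-e^{-\delta/16}\ge\delta/32$.

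In both cases the conditional expectation of $\phi(x)-\delta$ is at least $\delta/256$. By \eqref{eq:gap}, $\E[f(x)-f(v)]\ge\delta/2048$.
\end{proof}

In the second problem, the comparator puts a small mass on a rare label. Linear losses barely notice this mass.

\begin{lemma}\label{lem:rare}
Let $0<a\le1/d$ and $\theta=da/4$. Let $Y=0$ with probability $1-\theta$, and otherwise let $Y$ be uniform on $\{1,\dots,d\}$. Put $v_Y=(1-a)e_0+ae_Y$. Let $f_Y$ be either the cross-entropy $-\log x_Y$, or the unit exp-concave loss $-\log(1-\phi_Y/2)$, where
\[
\phi_0(x)=1-x_0,\qquad\phi_j(x)=(1-x_j/a)_+\quad(j\ge1).
\]
\begin{enumerate}
\item For either loss, every $x$ independent of $Y$ has $\E[f_Y(x)-f_Y(v_Y)]\ge\theta/2$.
\item For cross-entropy and $a\le1/(4\sqrt{nd})$, the same bound holds for every $x$ computed from $N$ independent noisy copies of $v_Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
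The unit loss satisfies $f_Y(v_Y)=0$ and $f_Y\ge\phi_Y/2$. For fixed $x$, since $\theta\le\frac14$,
\[
\E\phi_Y(x)\ge\sum_{j=1}^d\Big((1-\theta)x_j+\frac\theta d-\frac{x_j}4\Big)\ge\theta .
\]
For cross-entropy, let $X$ be the player's observation. Then
\[
\E f_Y(x)\ge H(Y)-I(Y;X)\ge\theta\log(d/\theta)-I(Y;X),\qquad \E f_Y(v_Y)=\theta\log(1/a).
\]
The difference is at least $\theta\log4-I(Y;X)$. In part 1 the mutual information is zero. In part 2,
\[
I(Y;X)\le\theta N\,\mathrm{KL}(v_1^\gamma\,\|\,v_0^\gamma)\le\theta N\cdot\frac{2(\gamma a)^2(d+1)}{1-\gamma}\le8\theta nda^2\le\frac\theta2,
\]
where we bounded the KL divergence by the chi-squared divergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove each term separately, with $c_t=t$ and $\Hc=\{h\}$. The instances are random, and averaging yields a fixed instance for each booster.

\emph{The first term.} Draw the pairs $(h(t),f_t)$ independently from Lemma~\ref{lem:pairs}. On context $c$, the weak learner returns a noisy copy of $h(c)$, drawn independently for each context and each number of examples received. The mean of this prediction is $h(c)^\gamma$, so Definition~\ref{def:weak} holds with no additive error. (By Azuma's inequality, the error is also $O(\sqrt{T\log(1/\eta)})$ with probability $1-\eta$.)

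In round $t$ the booster sees $N$ independent noisy copies of $h(t)$, and earlier rounds are independent of $(h(t),f_t)$. Lemma~\ref{lem:pairs} gives regret $\Omega(T\min\{1,\Delta\})$. For cross-entropy, use part 2 of Lemma~\ref{lem:rare} with $a=\min\{1/d,1/(4\sqrt{nd})\}$ instead. This gives $\Omega(T\min\{1,\sqrt{d/n}\})$.

\emph{The second term.} Let $m=\lfloor\min\{m_\star,T\}\rfloor\ge1$ and $a=m/(dT)$. Then $\theta=m/(4T)$, and $m\le m_\star$ gives $\gamma am\le\rho(m)$. Call a round \emph{active} if fewer than $m$ nonzero labels precede it. In an active round draw a fresh label $Y_t$ as in Lemma~\ref{lem:rare}, and otherwise set $Y_t=0$. Let $h(t)=v_{Y_t}$, and let the loss be $f_{Y_t}$, of either kind.

The weak learner is deterministic. It returns $h(c)^\gamma$ if it has already received an example with context $c$, and $e_0^\gamma$ otherwise. On any sequence of examples it differs from $h^\gamma$ at most $m$ times, and each difference changes a unit linear loss by at most $\gamma a$. Its additive error after $k$ examples is therefore at most
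\[
\gamma a\min\{k,m\}\le\rho(m)\min\{k/m,1\}\le\rho(k).
\]
The contexts $c_t$ are distinct, so every prediction seen by the booster equals $e_0^\gamma$. By part 1 of Lemma~\ref{lem:rare}, each active round contributes at least $\theta/2$ in expectation. The other rounds contribute at least $0$. By Markov's inequality, a given round is inactive with probability at most $\theta T/m=\frac14$. The regret is thus at least $\frac34T\cdot\frac\theta2=\frac{3m}{32}$.
\end{proof}

\subsection{Application to algorithms that know the class}
The proof of the second term uses the online protocol: a copy is trained on $c_t$ only after $x_t$ is played. For square-root regret bounds, every restriction on the algorithm can be removed at a logarithmic cost.

\begin{corollary}\label{cor:white}
Let $\rho(k)=\sqrt{Lk}$, and let $m$ be an integer with $1\le m\le\min\{T,\ m_\star/(4\log(1+dT))^{1/3}\}$. There is a class $\Hc$ with a deterministic $(\gamma,\rho)$-weak learner such that every online algorithm, even one that knows $\Hc$, has worst-case regret at least $3m/32$ under either loss of Lemma~\ref{lem:rare}.
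\end{corollary}
\begin{proof}
Put $a=m/(dT)$, and let $\Hc$ contain all maps $t\mapsto v_{y_t}$ on $\{1,\dots,T\}$ with at most $m$ nonzero labels. Then $|\Hc|\le(1+dT)^m$. On any example with a unit linear loss, the losses of the hypotheses lie in an interval of length $a$. Anytime exponential weights therefore has regret at most $2a\sqrt{k\log|\Hc|}$ after $k$ examples \cite[Theorem 2.3]{CBL}. Applying $x\mapsto x^\gamma$ to its weighted average gives a weak learner with additive error at most $2\gamma a\sqrt{km\log(1+dT)}$. This is at most $\sqrt{Lk}$, because $m_\star^3=L(dT/\gamma)^2$. The class does not depend on the labels $Y_t$, so the preceding bound of $3m/32$ applies to every algorithm.
\end{proof}

\section{Limits for Stochastic Contextual Optimization}
Let $\D$ be a distribution over pairs $(f,c)$, and write $F_\D(h)=\E_\D f(h(c))$. Following \cite{HS}, a \emph{weak optimizer} is an oracle that, for any distribution $\D'$ over unit linear losses and contexts, returns a map $\W:\Cc\to\K$ with
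\[
F_{\D'}(\W)\le\gamma\inf_{h\in\Hc}F_{\D'}(h)+\eps_0 .
\]
We require this of every answer, and we assume $\eps_0>0$.

A booster makes $N$ calls. It may specify each query by a sampling procedure that uses $\D$ and the earlier answers. It may also inspect any finite number of samples from $\D$, provided this number does not depend on $\Cc$. Its excess risk is $\E F_\D(\hat h)-\inf_{h\in\CH(\Hc)}F_\D(h)$, where $\hat h$ is its output. It is a \emph{relabeling} booster if every query has the same context marginal as $\D$.

\begin{theorem}[Statistical setting]\label{thm:stat}
Let $d\ge2$ and $\gamma\le\frac12$. For unit convex losses, and also for exp-concave losses, the optimal worst-case excess risk in dimension $d$ is
\[
\Theta\Big(\Delta+\frac{d\eps_0}\gamma\Big)\ \text{ over all boosters},\qquad
\Theta\Big(\Delta+\sqrt{\frac{d\eps_0}\gamma}\Big)\ \text{ over relabeling boosters},
\]
whenever the expression in question is at most $1/100$. The terms involving $\eps_0$ are also necessary for cross-entropy.
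\end{theorem}

\begin{proof}
\emph{Upper bounds.} To generate an example for call $i$, draw $(f,c)\sim\D$ and compute $f^i,r^i$ by \eqref{eq:feedback} from $f$ and $\W^1(c),\dots,\W^{i-1}(c)$. After $N$ calls, output $\hat h(c)=\Pi_\eps(\frac1{\gamma N}\sum_i\W^i(c))$. Fix $h\in\CH(\Hc)$ and put
\[
E_i=\E_\D\big[r^i\big(f^i(\W^i(c))-\gamma f^i(h(c))\big)\big].
\]
By Lemma~\ref{lem:round},
\[
F_\D(\hat h)-F_\D(h)\le6\eps+\frac1N\sum_i\Big(\frac B\gamma E_i-\E_\D r^i\Big).
\]
The general booster keeps the example $(f^i,c)$ with probability $r^i\ge1/B$, and otherwise draws again. The guarantee of the optimizer then reads $E_i\le\eps_0\E_\D r^i$. With $\eps=48\Delta+8d\eps_0/\gamma$ we have $B\eps_0/\gamma\le1$, so the excess risk is at most $6\eps$.

The relabeling booster always passes $(r^if^i,c)$, so that $E_i\le\eps_0$. Its excess risk is at most $6\eps+8d\eps_0/(\gamma\eps)$, and we take $\eps=48\Delta+\sqrt{d\eps_0/\gamma}$.

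For the lower bounds, let $\K$ be the simplex and $\Hc=\{h\}$. Contexts are uniform on $\{1,\dots,M\}$, each context $c$ carries one loss $f_c$, and $M\to\infty$ with all other parameters fixed.

\emph{The terms involving $\eps_0$.} Draw independent labels $Y_c$ as in Lemma~\ref{lem:rare}, and give context $c$ the value $h(c)=v_{Y_c}$ and the loss $f_{Y_c}$. The optimizer returns the constant map $e_0^\gamma$ whenever that answer is valid, and $h^\gamma$ otherwise.

For general boosters take $a=\min\{1/d,\eps_0/\gamma\}$. The constant answer is then always valid. For relabeling boosters take $a=\min\{1/d,\sqrt{\eps_0/(\gamma d)}\}$. The constant answer is then valid for all their queries if at most $2\theta M$ labels are nonzero, since $2\theta\gamma a\le\eps_0$.

Fix $c$. Consider the event that $c$ is absent from the booster's sample and that at most $2\theta M-1$ of the other labels are nonzero. This event is independent of $Y_c$ and has probability $1-o(1)$. Conditioned on it, $\hat h(c)$ is independent of $Y_c$. Outside it, the excess loss is at least $-\log(1/a)$. Lemma~\ref{lem:rare} gives excess risk at least $da/8-o(1)$, as required in both cases.

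\emph{The term $\Delta$.} Draw the pairs $(h(c),f_c)$ independently from Lemma~\ref{lem:pairs}. Draw tables $w^1,\dots,w^N$ whose entries $w^i(c)$ are independent noisy copies of $h(c)$. On call $i$, say that a context is \emph{heavy} if the query gives it probability greater than $M^{-1/2}$. The optimizer returns $h^\gamma$ on heavy contexts and $w^i$ elsewhere. If this answer is invalid, it returns $h^\gamma$ everywhere.

Given the instance, query $i$ is independent of $w^i$. The squared probabilities of the contexts that are not heavy sum to at most $M^{-1/2}$. By Hoeffding's inequality, the fallback is ever used with probability at most $N\exp(-2\eps_0^2\sqrt M)$. The losses lie in $[0,1]$, so we may analyze the process without the fallback at a cost of $o(1)$.

In that process, fix the booster's randomness. Its output is a function of the tables $w$ and of a message $Q$ that lists, in order, the sampled and heavy contexts with their pairs $(h(c),f_c)$. There are at most $\sqrt M$ heavy contexts per call, so $H(Q)=O(\sqrt M\log M)$. Given $w$, the pairs at different contexts are independent. Hence
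\[
\frac1M\sum_cI\big(h(c),f_c\,;\,Q\mid w\big)\le\frac{H(Q)}M=o(1).
\]
By the inequalities of Pinsker and Jensen, observing $Q$ in addition to $w$ lowers the average Bayes risk by $o(1)$. Given $w$ alone, Lemma~\ref{lem:pairs} bounds the excess Bayes risk at each context below by $\Omega(\min\{1,\Delta\})$.
\end{proof}

\section{Conclusions}
We determined the optimal guarantees of boosting for bounded convex and exp-concave losses, both online and in the statistical setting. Removing the Lipschitz assumption introduces a linear dependence on the dimension in the number of weak learners. It also changes the way their error propagates, and makes reweighting more powerful than relabeling.

Our matching bounds are for $\gamma\le\frac12$ and for the worst convex body. The exact rate on a given body remains open, as does the factor $\sqrt{\log(2+n)}$ for cross-entropy.

\begin{thebibliography}{BCHM20}

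\bibitem[BCHM20]{BCHM} N.~Brukhim, X.~Chen, E.~Hazan and S.~Moran. Online agnostic boosting via regret minimization. NeurIPS, 2020.

\bibitem[BFR20]{BFR} B.~Bilodeau, D.~J.~Foster and D.~M.~Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. ICML, 2020.

\bibitem[BHKL15]{BHKL} A.~Beygelzimer, E.~Hazan, S.~Kale and H.~Luo. Online gradient boosting. NeurIPS, 2015.

\bibitem[BKL15]{BKL} A.~Beygelzimer, S.~Kale and H.~Luo. Optimal and adaptive algorithms for online boosting. ICML, 2015.

\bibitem[CL06]{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[CO18]{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

\bibitem[CP15]{CP} M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

\bibitem[DSST10]{DSST} J.~Duchi, S.~Shalev-Shwartz, Y.~Singer and A.~Tewari. Composite objective mirror descent. COLT, 2010.

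\bibitem[Fel10]{Feldman} V.~Feldman. Distribution-specific agnostic boosting. ICS, 2010.

\bibitem[FHLM24]{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore and J.~J.~Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

\bibitem[Haz]{Hazan} E.~Hazan. \emph{Introduction to Online Convex Optimization}. arXiv:1909.05207, current version.

\bibitem[HS21]{HS} E.~Hazan and K.~Singh. Boosting for online convex optimization. ICML, 2021.

\bibitem[KK09]{KK} A.~Kalai and V.~Kanade. Potential-based agnostic boosting. NeurIPS, 2009.

\bibitem[KW60]{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[NR26]{NR} G.~Noarov and A.~Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.

\bibitem[QG26]{QG} J.~Qian and S.~Ge. $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866, 2026.

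\bibitem[SL14]{SL} J.~Steinhardt and P.~Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML, 2014.

\end{thebibliography}
\end{document}
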